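# Stochastic Variance Reduction without Smooth Losses for Convex and Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that stochastic variance reduction does not need smooth losses. For an average of $n$ convex Lipschitz losses in dimension $d$, we propose a stochastic Gibbs cutting-plane method (SGCP) that reaches accuracy $\epsilon$ with $\tilde O(n+\sqrt d/\epsilon)$ evaluations of a single loss and its subgradient. To our knowledge, the best previous bound for this oracle was $\tilde O(\min\{1/\epsilon^2,nd\})$. For $d\ll n$, the new bound also beats the rate $n+\sqrt n/\epsilon$ that is optimal for proximal oracles in unbounded dimension. Logarithmically many passes over the data thus give error $\tilde O(\sqrt d/n)$ instead of $1/\sqrt n$, and we prove that this error is optimal up to logarithms when $n^{\Omega(1)}\le d\le n$. Competing with the best $k$-sparse vector takes $\tilde O(n+k/\epsilon)$ evaluations. When the average alone is assumed smooth and strongly convex, with condition number $\kappa$, a second method needs $\tilde O(n+\sqrt{nd\kappa})$ evaluations. We give a matching lower bound for $d\le n$ and up to about $d^{1/3}$ passes.

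## Introduction

We study the empirical risk minimization problem

$$\min_{x\in\mathcal X} f(x):=\frac1n\sum_{z=1}^n f_z(x), \tag{1}$$

where $\mathcal X\subseteq\mathbb R^d$ is convex and each loss $f_z$ is convex. We also study its sparse version, in which the benchmark is the best $x$ with $\|x\|_0\le k$. The cost of an algorithm is its number of incremental first-order oracle (IFO) calls (see Definition 1).

Our starting point is the SCSG-HT method of Liang et al. (2020). It combines hard thresholding (HT) with variance reduction, and its stated cost is proportional to $\min\{n,1/\epsilon\}$ times a condition number. Their assumptions place smoothness only on the average $f$, and ask of the losses only that their gradients have bounded variance. However, their bound on the variance-reduced gradient is the usual one, whose derivation needs every $f_z$ to be about as smooth as $f$.

The two requirements are very different. Even for $d=1$, an $L$-smooth average can consist of losses whose smoothness constants all equal $nL$: it suffices to put their curvature on disjoint intervals. Standard variance reduction bounds are then no better than those for full gradients. For nonsmooth losses, such as worst-case or structured prediction losses, these bounds do not apply at all. We therefore ask whether revisiting a finite sample is useful when the losses are not smooth.

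We show that it is, as soon as there are more samples than dimensions. Our **main contributions** are the following (see Table 1).

- For $G$-Lipschitz losses on a domain of diameter $R$, SGCP needs $\tilde O(n+\sqrt d\,GR/\epsilon)$ IFO calls and runs in polynomial time. For example, let $d=\sqrt n$ and $\epsilon=GR\,n^{-3/4}$. Up to logarithms, the earlier bounds are $n^{3/2}$ IFO calls or $n^{5/4}$ proximal calls, whereas SGCP makes $n$ IFO calls.
- With a sparse prior, the same theorem replaces $\sqrt d$ by $k\log d$. Under restricted strong convexity, restarts with HT recover a sparse minimizer to squared error $\epsilon$ with $\tilde O(n+k/\sqrt\epsilon)$ calls. These two results bound oracle calls only.
- If $f$ is smooth and strongly convex, random probes around each snapshot give an accelerated method with $\tilde O(n+\sqrt{nd\kappa})$ calls. It needs no variance bound and no smoothness constants for the losses.
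- One family of hard instances gives lower bounds for both methods. It also shows that bounded variance cannot replace the Lipschitz bound in the first result.

**Table 1:** Oracle complexity of Problem (1), with logarithms omitted. Here $\rho$ is the strong convexity constant, $\sigma^2$ bounds the gradient variance, and $\bar L\le nL$ is the mean smoothness constant of the losses. The lower bounds hold in the ranges given by Theorem 3.

| Setting | Algorithm | Reference | Oracle | # of calls |
|---|---|---|---|---|
| Lipschitz losses | Stochastic subgradient | (Nemirovski and Yudin 1983) | IFO | $G^2R^2/\epsilon^2$ |
| | Cutting plane | (Nemirovski and Yudin 1983) | IFO | $nd$ |
| | Smoothed losses | (Woodworth and Srebro 2016) | proximal | $n+\sqrt n\,GR/\epsilon$ |
| | **SGCP** | Corollary 1.1 | IFO | $n+\sqrt d\,GR/\epsilon$ |
| | Lower bound | Theorem 3 | IFO | $(n\sqrt d\,GR/\epsilon)^{1/2}$ |
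| Smooth average | Accelerated gradient | (Nesterov 2004) | IFO | $n\sqrt\kappa$ |
| | Accelerated stochastic gradient | (Ghadimi and Lan 2013) | IFO | $\sqrt\kappa+\sigma^2/(\rho\epsilon)$ |
| | Katyusha | (Allen-Zhu 2017) | IFO | $n+\sqrt{n\bar L/\rho}$ |
| | **PVRG** | Theorem 2 | IFO | $n+\sqrt{nd\kappa}$ |
| | Lower bound | Theorem 3 | IFO | $\sqrt{n\min\{n,d\}\kappa}$ |

## Related Work

**Variance reduction methods** include SVRG (Johnson and Zhang 2013), SCSG (Lei and Jordan 2017) and the accelerated methods Katyusha (Allen-Zhu 2017) and MiG (Zhou, Shang, and Cheng 2018). Recent complexity results keep some form of smoothness of the losses (Peng, Tang, and Jia 2026; Rudomanov et al. 2026). Our second method uses the iteration of MiG, and its new ingredient is the sampling distribution.

**Stochastic HT methods** follow the same pattern. SVRG-HT assumes restricted smoothness of each loss (Li et al. 2016). Growing mini-batches avoid this assumption, at a cost proportional to $1/\epsilon$ (Zhou, Yuan, and Feng 2018; de Vazelhes, Yuan, and Gu 2025).

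**Nonsmooth finite sums** were studied by Woodworth and Srebro (2016), who determined their complexity for proximal oracles when the dimension may grow with $n$ and $1/\epsilon$. Randomized smoothing reduces the number of rounds but still uses $1/\epsilon^2$ subgradients (Duchi, Bartlett, and Wainwright 2012). The closest result is that of Dong et al. (2022). They keep a separate approximation of each loss and use $\tilde O(\sum_z d_z)$ calls when $f_z$ depends on $d_z$ coordinates, which is $\tilde O(nd)$ for general losses.

**Lower models and Gibbs measures** are both established tools. Models made of cuts go back to Kelley (1960), and SDCA (Shalev-Shwartz and Zhang 2013) and MISO (Mairal 2015) update one lower model per loss. Gibbs measures are used for convex optimization by Kalai and Vempala (2006), and our potential is the log-partition function familiar from exponential weights. Gopi, Lee, and Liu (2022) use a Gibbs measure with a Gaussian factor to obtain error of order $\sqrt d/n$ under differential privacy. Abernethy et al. (2019) relate such multiplicative stability to small-loss regret. We use stability of this kind to reduce the number of oracle calls.

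## Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. The operator $\mathcal H_k$ keeps the $k$ entries of largest magnitude. A minimizer of Problem (1) is denoted by $x^*$, and $f^*=f(x^*)$. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

**Definition 1.** *(Agarwal and Bottou 2015) Given $z\in[n]$ and $x\in\mathcal X$, the IFO returns $f_z(x)$ and a subgradient $g_z(x)$. The **cut** of $f_z$ at $x$ is*

$$c_{z,x}(u)=f_z(x)+\langle g_z(x),u-x\rangle .$$

Every cut lies below $f_z$ on $\mathcal X$. Fix a starting point $x_0\in\mathcal X$. A *model* of $f_z$ is a maximum of finitely many of its cuts, one of which is $c_{z,x_0}$.

A *prior* is a probability measure $\nu$ with compact support in $\mathcal X$. For $\beta>0$, the *soft minimum* of a function $h$ is

$$\Psi(h)=-\frac1\beta\log\int e^{-\beta h}\,d\nu .$$

**Definition 2.** *A number $w_z>0$ is a **width** of $f_z$ under $\nu$ if*

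$$\mathrm{Var}_\mu[Y]\le w_z\,E_\mu[Y]$$

*for every probability measure $\mu\propto e^{-h}\nu$ with $h:\mathbb R^d\to\mathbb R$ convex, and every $Y=\max\{c-\ell_z,0\}$ with $c$ a cut and $\ell_z$ a model of $f_z$.*

We use the following Poincaré inequality (Brascamp and Lieb 1976). Let $\mu$ have density proportional to $\exp(-h(u)-\|u-x_0\|^2/(2s^2))$ on a convex body, with $h$ convex. Then every Lipschitz function $F$ satisfies

$$\mathrm{Var}_\mu[F]\le s^2E_\mu\|\nabla F\|^2. \tag{2}$$

## The Proposed Methods

SGCP (Algorithm 1) keeps a model of every loss. It queries a random loss at the mean of the Gibbs measure of the average model, and adds the resulting cut. The models play the role of the stored gradients in variance reduction: only the difference between a loss and its model is sampled.

**Algorithm 1** SGCP

**Require:** point $x_0$, prior $\nu$, parameter $\beta$, widths $w_z$ with mean $\bar w$, number of steps $T$

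1. Set $q=1/(n+\beta\bar w)$, $\hat x=x_0$, and $\ell_z=c_{z,x_0}$ for all $z\in[n]$.
2. **for** $t=1,\dots,T$ **do**
3. &emsp; Let $\ell=\frac1n\sum_z\ell_z$, $\pi\propto e^{-\beta\ell}\nu$ and $x_t=E_{u\sim\pi}[u]$.
4. &emsp; Draw $z$ with probability $q(n+\beta w_z)/n$.
5. &emsp; Set $\ell_z\leftarrow\max\{\ell_z,c_{z,x_t}\}$ and $\hat x\leftarrow(1-q)\hat x+qx_t$.
6. **return** $\hat x$

The probed variance-reduced gradient method (PVRG, Algorithm 2) is for an $L$-smooth, $\rho$-strongly convex average with $\kappa=L/\rho$. Before each inner loop it measures how fast each loss grows around the snapshot $y$, through

$$D_z(h)=f_z(y+h)-f_z(y)-\langle\nabla f_z(y),h\rangle .$$

For a sufficiently large absolute constant $C_0$, its parameters are

$$\delta=(2nd\kappa)^{-C_0},\qquad I=\lceil\log_2(2n/\delta)\rceil,\qquad m=\lceil11\log(n(I+1)/\delta)\rceil,$$

$$\hat L=L\,(1+16dm(I+1)),\qquad J=\Big\lceil4\sqrt{2+3\hat L/(n\rho)}\Big\rceil .$$

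**Algorithm 2** PVRG (one stage)

**Require:** point $x_0$ with $\nabla f(x_0)\ne0$, constants $L$ and $\rho$

1. Set $R=\|\nabla f(x_0)\|/\rho$, $\mathcal B=\{x:\|x-x_0\|\le R\}$ and $y=u=x_0$.
2. **for** $j=1,\dots,J$ **do**
3. &emsp; Set $\theta=2/(j+3)$ and query all losses at $y$.
4. &emsp; Draw $\xi_1,\dots,\xi_m$ independently and uniformly from $\{\pm1\}^d$.
5. &emsp; With $r_i=2^i\delta R$, set $L_z=L+\sum_{i=0}^I\sum_{l=1}^m8D_z(2r_i\xi_l)/r_i^2$ for all $z$.
6. &emsp; **for** $t=1,\dots,n$ **do**
7. &emsp;&emsp; Set $x=(1-\theta)y+\theta u$, and draw $z$ with probability $p_z\propto L_z$.
8. &emsp;&emsp; Set $v=\nabla f(y)+(\nabla f_z(x)-\nabla f_z(y))/(np_z)$.
9. &emsp;&emsp; Set $u\leftarrow\mathrm{Proj}_{\mathcal B}(u-v/(3\hat L\theta))$ and $x'_t=(1-\theta)y+\theta u$.
10. &emsp; Set $y\leftarrow\frac1n\sum_tx'_t$.
11. **return** $y$

## Theoretical Analysis

We first state the guarantee of SGCP and its consequences for convex and sparse learning. We then treat smooth averages and give the lower bounds. The losses are convex throughout, and the two assumptions below are used separately.

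**Assumption 1.** *The set $\mathcal X$ is a convex body of diameter at most $R$, and $\|g_z(x)\|\le G_z$ on $\mathcal X$ for known positive numbers $G_z$ with mean $G$.*

**Assumption 2.** *We have $\mathcal X=\mathbb R^d$, and the average $f$ is $L$-smooth and $\rho$-strongly convex.*

**Theorem 1.** *Let $w_z$ be widths under $\nu$, and let $B$ bound $|\langle\frac1n\sum_zg_z(x_0),u-x_0\rangle|$ on the support of $\nu$. Algorithm 1 makes $n+T$ IFO calls, and*

$$E[f(\hat x)]\le\Psi(f)+B\exp\Big(-\frac{T}{n+\beta\bar w}\Big). \tag{3}$$

SGCP therefore reaches the soft minimum at a linear rate, without smoothness or strong convexity. In Corollaries 1.1–1.3, let $0<\epsilon\le GR$ and $\Lambda=\log(3GR/\epsilon)$.

**Corollary 1.1.** *Under Assumption 1, SGCP with a truncated Gaussian prior achieves $E[f(\hat x)]-f^*\le2\epsilon$ with*

$$O\Big(\Big(n+\frac{\sqrt{d\Lambda}\,GR}{\epsilon}\Big)\Lambda\Big)\quad\text{IFO calls.}$$

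**Corollary 1.2.** *Suppose also that $f(x)-f^*\ge\frac\rho2\|x-x^*\|^2$ on $\mathcal X$. Restarted SGCP achieves expected error at most $3\epsilon$ with*

$$O\Big(\Big(n+G\sqrt{\frac{d\Lambda}{\rho\epsilon}}\Big)\Lambda^2\Big)\quad\text{IFO calls.}$$

**Remark 1.** In these two corollaries, $\pi$ is an explicitly known log-concave measure, so computing its mean uses no IFO calls. An approximation of the mean to expected distance $\epsilon/G$ suffices, as shown in the proofs. Log-concave sampling (Lovász and Vempala 2006) provides one in polynomial time, given a membership oracle for $\mathcal X$ and an inscribed ball. A step is nevertheless much more expensive than a subgradient step.

The support of the prior need not be convex, which allows sparse benchmarks.

**Corollary 1.3.** *Let $x_0$ be $k$-sparse, let $\mathcal U=\{u:\|u\|_0\le k,\ \|u-x_0\|\le R\}$, and suppose that $\|\mathcal H_{2k}(g_z(x))\|\le G$ for all $z$ and all $x\in\mathrm{conv}(\mathcal U)\subseteq\mathcal X$. SGCP with a sparse prior returns $\hat x\in\mathrm{conv}(\mathcal U)$ with $E[f(\hat x)]\le\min_{\mathcal U}f+\epsilon$, using*

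$$O\Big(\Big(n+\frac{k(\Lambda+\log d)\,GR}{\epsilon}\Big)\Lambda\Big)\quad\text{IFO calls.}$$

This output may be dense. Under restricted strong convexity, in the form used by Agarwal, Negahban, and Wainwright (2012), thresholding gives a sparse estimator of arbitrary precision.

**Corollary 1.4.** *Let $\mathcal X=\mathbb R^d$, and let $f$ have a $k$-sparse global minimizer with $\|x^*\|\le R_0$. Suppose that for all $x$ within distance $2R_0$ of $x^*$ we have $\max_z\|\mathcal H_{2k}(g_z(x))\|\le G$ and*

$$f(x)-f^*\ge\frac\rho2\|x-x^*\|^2-\frac{\rho}{512k}\|x-x^*\|_1^2. \tag{4}$$

*For $0<\epsilon\le R_0^2/2$, with probability at least $0.99$, a $k$-sparse $x$ with $\|x-x^*\|^2\le\epsilon$ can be found using $\tilde O(n+kG/(\rho\sqrt\epsilon))$ IFO calls and $O(\log(R_0^2/\epsilon))$ HT operations.*

We do not know a polynomial-time implementation for the sparse prior. In contrast, the next result uses only vector operations and sampling of indices.

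**Theorem 2.** *Under Assumption 2, one stage of PVRG returns $y$ with $E[f(y)]-f^*\le\frac12(f(x_0)-f^*)$. Repeated stages achieve expected error $\epsilon\le f(x_0)-f^*$ with*

$$O\Big(\big(n+\sqrt{nd\kappa}\big)\log^3(2nd\kappa)\,\log\frac{2(f(x_0)-f^*)}{\epsilon}\Big)\quad\text{IFO calls.}$$

Together with accelerated gradient descent, this gives complexity $\tilde O(n+\sqrt{n\min\{n,d\}\kappa})$. In the following lower bound, $N$ is proportional to the number of passes over the data.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $n,d,N$ be positive integers with $2N\le n$ and $N^3\le c\,d/\log(nd)$. For every randomized algorithm making at most $nN/640$ IFO calls, there is an instance on which its error is at least $\epsilon$ with probability at least $3/4$. The instance and $\epsilon>0$ can be chosen to satisfy either of the following.*

*(i) If $n\ge d$: Assumption 1 holds with all $G_z=G$, and*

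$$\epsilon\ge c\,\frac{GR}{nN^2}\sqrt{\frac d{\log(nd)}}.$$

*(ii) Assumption 2 holds, $\epsilon\ge c(f(0)-f^*)$, and the variance of $\nabla f_z(x)$ over a uniform $z$ is at most $\sigma^2$ everywhere, where*

$$\kappa\le CN^2\Big(1+\frac{n\log(nd)}d\Big),\qquad\sigma^2\le CnN^2\rho\epsilon .$$

**Remark 2.** Part (i) and Corollary 1.1 show that, for $n^{\Omega(1)}\le d\le n$, the best error attainable in polylogarithmically many passes is $GR\sqrt d/n$ up to polylogarithmic factors. To reduce this error by a further factor $K$, $\tilde O(K)$ passes suffice and $\tilde\Omega(\min\{\sqrt K,d^{1/3}\})$ are necessary. We do not close this gap.

**Remark 3.** Part (ii) shows that $\sqrt{\kappa\min\{n,d\}/n}$ is the optimal number of passes under Assumption 2, up to logarithms, whenever it lies between $1$ and $\min\{n,d^{1/3}\}$. It also shows that a variance bound alone cannot guarantee error below $\tilde\Omega(\sigma^2/(\rho n))$ in polylogarithmically many passes, even in polylogarithmic dimension. With Lipschitz losses, Corollary 1.2 gives $\tilde O(dG^2/(\rho n^2))$.

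## Proofs for the Convergence Analysis

The analysis of SGCP rests on two lemmas. The first says that a cut raises the soft minimum by a fixed fraction of its average height above the model.

**Lemma 4.** *Let $\ell$ be the average of the models and let $\pi\propto e^{-\beta\ell}\nu$. Obtain $\ell^+$ by adding a cut $c$ to $\ell_z$, and put $Y=\max\{c-\ell_z,0\}$. Then*

$$\Psi(\ell^+)-\Psi(\ell)\ge\frac{E_\pi[Y]}{n+\beta w_z}.$$

*Proof.* Let $\phi(\gamma)=-\log E_\pi[e^{-\gamma Y}]$. Since $\ell^+=\ell+Y/n$, the left side equals $\phi(\beta/n)/\beta$. For $\mu_\gamma\propto e^{-\gamma Y}\pi$ we have

$$\phi'(\gamma)=E_{\mu_\gamma}[Y],\qquad\phi''(\gamma)=-\mathrm{Var}_{\mu_\gamma}[Y].$$

For $0\le\gamma\le\beta/n$, the function

$$\beta\ell+\gamma Y=\frac\beta n\sum_{z'\ne z}\ell_{z'}+\Big(\frac\beta n-\gamma\Big)\ell_z+\gamma\max\{\ell_z,c\}$$

is convex. Definition 2 therefore gives $\phi''\ge-w_z\phi'$ on this interval, so $\phi'(\gamma)\ge e^{-w_z\gamma}E_\pi[Y]$. Integrating and using $e^{-a}\le1/(1+a)$ yields

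$$\phi(\gamma)\ge\frac{\gamma}{1+w_z\gamma}E_\pi[Y].$$

Take $\gamma=\beta/n$. ∎

The second lemma says that, under a Gaussian prior, the widths are controlled by the standard deviation in a single direction. We will take this to be about $R/\sqrt d$, much smaller than the diameter.

**Lemma 5.** *Under Assumption 1, let $\nu$ have density proportional to $\exp(-\|u-x_0\|^2/(2s^2))$ on $\mathcal X$. Then $w_z=8sG_z$ is a width of $f_z$.*

*Proof.* Take $\mu$ and $Y$ as in Definition 2, with all expectations under $\mu$. The function $Y$ is nonnegative and Lipschitz with constant $M=2G_z$. Put $Z=Y-E[Y]$. Then $E|Z|\le2E[Y]$, and (2) gives $E[Z^2]\le s^2M^2$. Applying (2) to $|Z|^{3/2}$, followed by Cauchy–Schwarz, gives

$$\begin{aligned}E|Z|^3&\le\big(E|Z|^{3/2}\big)^2+\tfrac94s^2M^2E|Z|\\&\le E|Z|\,E[Z^2]+\tfrac94s^2M^2E|Z|\le4s^2M^2E|Z|.\end{aligned}$$

Hence $E[Z^2]\le(E|Z|\,E|Z|^3)^{1/2}\le2sM\,E|Z|\le4sM\,E[Y]$. ∎

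**Guarantee of Linear Convergence (Theorem 1).** Let $\Psi_t$ be the soft minimum of the average model after $t$ steps. Condition on the history before step $t$, and put $Y_z=\max\{c_{z,x_t}-\ell_z,0\}$. Cuts are affine and $x_t$ is the mean of $\pi$, so

$$E_\pi[Y_z]\ge E_\pi[c_{z,x_t}-\ell_z]=f_z(x_t)-E_\pi[\ell_z]. \tag{5}$$

Also $\Psi_{t-1}=E_\pi[\ell]+\mathrm{KL}(\pi\|\nu)/\beta\ge E_\pi[\ell]$. By Lemma 4 and the probabilities in Line 4, the conditional expectation of $\Psi_t-\Psi_{t-1}$ is at least

$$\frac qn\sum_zE_\pi[Y_z]\ge q\,\big(f(x_t)-\Psi_{t-1}\big).$$

Unrolling this recursion gives

$$E[\Psi_T]\ge(1-q)^T\Psi_0+\sum_{t=1}^Tq(1-q)^{T-t}E[f(x_t)].$$

The output is the convex combination of $x_0,\dots,x_T$ with these same weights. Thus

$$E[f(\hat x)]\le E[\Psi_T]+(1-q)^T\big(f(x_0)-\Psi_0\big).$$

The average model always lies below $f$, so $\Psi_T\le\Psi(f)$. The initial one is at least $f(x_0)-B$ on the support of $\nu$, so $\Psi_0\ge f(x_0)-B$. This proves (3). ∎

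Under Assumption 1, replacing $x_t$ by a point of $\mathcal X$ at expected distance at most $\tau$ weakens (5) by at most $G_z\tau$ in expectation. The final bound increases by at most $G\tau$, which justifies Remark 1.

**Guarantee for Lipschitz Losses (Corollaries 1.1 and 1.2).** For a parameter $\lambda>0$, set

$$Q(u)=\tfrac\lambda2\|u-x_0\|^2,\qquad\alpha=e^{-\Lambda}=\frac{\epsilon}{3GR},\qquad\beta=\frac{3d\Lambda}\epsilon,$$

and take $\nu\propto e^{-\beta Q}$ on $\mathcal X$. For $y\in\mathcal X$ and $u=(1-\alpha)x^*+\alpha y$, convexity gives

$$f(u)+Q(u)\le f^*+\alpha GR+Q(x^*)+Q(y).$$

Restrict the integral defining $\Psi(f)$ to such $u$ and change variables to $y$. The Jacobian is $\alpha^d$, so

$$\Psi(f)\le f^*+Q(x^*)+\alpha GR+\frac{d\Lambda}\beta=f^*+Q(x^*)+\frac{2\epsilon}3 .$$

Lemma 5 applies with $s^2=1/(\beta\lambda)$, and we may take $B=GR$. With

$$T=\Big\lceil\Lambda\Big(n+8G\sqrt{\frac{3d\Lambda}{\lambda\epsilon}}\Big)\Big\rceil,$$

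Theorem 1 yields

$$E[f(\hat x)]-f^*\le\frac\lambda2\|x_0-x^*\|^2+\epsilon. \tag{6}$$

Corollary 1.1 follows with $\lambda=2\epsilon/R^2$. For Corollary 1.2, take $\lambda=\rho/2$, so that the right side of (6) is at most $\frac12(f(x_0)-f^*)+\epsilon$. After $\lceil2\Lambda\rceil$ runs, each started at the previous output, the expected error is at most $2^{-2\Lambda}GR+2\epsilon\le3\epsilon$. ∎

**Guarantee of Sparse Recovery (Corollaries 1.3 and 1.4).** Keep $\alpha=\epsilon/(3GR)$. The intersection of $\mathcal U$ with a $k$-dimensional coordinate subspace is empty or a ball of radius at most $R$. Each such ball contains an $\alpha R$-net of at most $(3/\alpha)^k$ points. Let $\nu$ be uniform on the union of these nets, and take $\beta=3k\log(3d/\alpha)/\epsilon$.

Some net point has value at most $\min_{\mathcal U}f+\alpha GR$, so $\Psi(f)\le\min_{\mathcal U}f+2\epsilon/3$. For $u\in\mathcal U$, the vector $u-x_0$ is $2k$-sparse, and therefore

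$$0\le Y(u)\le f_z(u)-c_{z,x_0}(u)\le\langle g_z(u)-g_z(x_0),u-x_0\rangle\le2GR .$$

Thus $w_z=2GR$ is a width, and $B=GR$ is valid. Theorem 1 with $T=\lceil\Lambda(n+2\beta GR)\rceil$ proves Corollary 1.3.

For Corollary 1.4, suppose that $x_0$ is $k$-sparse and $\|x_0-x^*\|\le R\le R_0$. Apply Corollary 1.3 with accuracy $\min\{GR,\rho R^2/128\}$. By Markov's inequality, $f(\hat x)-f^*\le\rho R^2/64$ with probability at least $1/2$.

Every point of $\mathrm{conv}(\mathcal U)$ is within $l_1$-distance $2\sqrt{2k}R$ of $x^*$. On the event above, (4) then gives $\|\hat x-x^*\|\le R/4$. Since $\mathcal H_k(\hat x)$ is a nearest $k$-sparse vector to $\hat x$,

$$\|\mathcal H_k(\hat x)-x^*\|\le2\|\hat x-x^*\|\le R/2 .$$

Starting from $x_0=0$, we need $S=\lceil\log_2(R_0/\sqrt\epsilon)\rceil$ such halvings. In each, make $\lceil\log_2(100S)\rceil$ independent runs and threshold the output with the smallest value of $f$. Evaluating $f$ costs $n$ calls per run. The total failure probability is at most $0.01$, and each run costs $\tilde O(n+kG/(\rho\sqrt\epsilon)+k)$. The last term arises only when $\rho R>128G$. In that case every point of $\mathrm{conv}(\mathcal U)$ has error at most $2GR\le\rho R^2/64$, so no run is needed. ∎

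**Guarantee for Smooth Averages (Theorem 2).** Under Assumption 2, the error of any cut of $f_z$ is nonnegative and at most $n$ times the corresponding error for $f$. Each loss is therefore differentiable and $nL$-smooth. The next lemma improves this constant to $\hat L=\tilde O(dL)$ for the purpose of variance reduction, which needs a quadratic upper bound only at the snapshot.

**Lemma 6.** *In each epoch of Algorithm 2 there is a random variable $\zeta\ge0$, determined before the inner loop, with $E[\zeta]\le3n^2\hat L\delta R^2$, such that for all $x\in\mathcal B$,*

$$E_z\|v-\nabla f(x)\|^2\le2\hat L\,(b+\zeta),\qquad b:=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

*Proof.* Smoothness of $f$ gives $\frac1n\sum_zD_z(2r_i\xi_l)\le2Ldr_i^2$. Hence $\frac1n\sum_zL_z\le\hat L$ for every outcome of the probes.

Fix $z$ and $i$. Let $h_i$ maximize $D_z$ on the ball of radius $r_i$, and let $g=\nabla D_z(h_i)$. A random sign vector satisfies $E\langle g,\xi\rangle^4\le3\|g\|^4$. By the Paley–Zygmund inequality and symmetry, $\langle g,\xi\rangle\ge\|g\|/2$ with probability at least $3/32$. In that case,

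$$D_z(2r_i\xi)\ge D_z(h_i)+\langle g,2r_i\xi-h_i\rangle\ge D_z(h_i).$$

Except with probability $n(I+1)e^{-3m/32}\le\delta$, some probe succeeds for every pair $(z,i)$. Then $D_z(h_i)\le L_zr_i^2/8$ for all pairs. Rounding $\|h\|$ up to the next radius gives

$$D_z(h)\le\tfrac{L_z}2\big(\|h\|^2+\delta^2R^2\big)\qquad\text{for }\|h\|\le2nR. \tag{7}$$

Put $a_z=\nabla f_z(x)-\nabla f_z(y)$, so that $\|a_z\|\le2nLR$. Define $b_z$ as $b$, with $f_z$ in place of $f$. Evaluating the cut $c_{z,x}$ at $y+h$ shows that $\langle a_z,h\rangle\le b_z+D_z(h)$. Taking $h=a_z/L_z$ in (7), we obtain

$$\|a_z\|^2/L_z\le2b_z+L_z\delta^2R^2 .$$

If the probes fail, we still have $\|a_z\|^2/L_z\le4n^2LR^2$. Finally,

$$E_z\|v-\nabla f(x)\|^2\le\sum_z\frac{\|a_z\|^2}{n^2p_z}\le\frac{\hat L}n\sum_z\frac{\|a_z\|^2}{L_z}.$$

The claim follows with $\zeta=\frac12\hat L\delta^2R^2+2n^2LR^2\,\mathbb I(\text{the probes fail})$. ∎

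Strong convexity gives $x^*\in\mathcal B$. Consider an inner step from $u$ to $u^+$, and put $e=\nabla f(x)-v$. Smoothness of $f$, Young's inequality and the projection step give, respectively,

$$\begin{aligned}f(x'_t)&\le f(x)+\theta\langle\nabla f(x),u^+-u\rangle+\tfrac12L\theta^2\|u^+-u\|^2,\\ \theta\langle e,u^+-u\rangle&\le\|e\|^2/(4\hat L)+\hat L\theta^2\|u^+-u\|^2,\\ \theta\langle v,u^+-x^*\rangle&\le\tfrac32\hat L\theta^2\big(\|u-x^*\|^2-\|u^+-x^*\|^2-\|u^+-u\|^2\big).\end{aligned}$$

Since $\theta(x^*-u)=\theta(x^*-x)+(1-\theta)(y-x)$, we also have

$$f(x)+\theta\langle\nabla f(x),x^*-u\rangle\le\theta f^*+(1-\theta)(f(y)-b).$$

Combine these four inequalities, using $E_z[v]=\nabla f(x)$ and Lemma 6. The term $b/2$ from the variance is absorbed because $\theta\le1/2$. We get

$$E_z[f(x'_t)]-f^*\le(1-\theta)(f(y)-f^*)+\tfrac32\hat L\theta^2\big(\|u-x^*\|^2-E_z\|u^+-x^*\|^2\big)+\tfrac\zeta2 .$$

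Let $\Delta_j=E[f(y)]-f^*$ and $U_j=E\|u-x^*\|^2$ after epoch $j$, and write $\theta_j=2/(j+3)$. Averaging over the epoch gives

$$\Delta_j\le(1-\theta_j)\Delta_{j-1}+\frac{3\hat L\theta_j^2}{2n}(U_{j-1}-U_j)+\frac32n^2\hat L\delta R^2 .$$

Divide by $\theta_j^2$ and sum, using $(1-\theta_j)/\theta_j^2\le1/\theta_{j-1}^2$ and $(1-\theta_1)/\theta_1^2=2$. Since $U_0\le2\Delta_0/\rho$ and $R^2\le2\kappa\Delta_0/\rho$,

$$\Delta_J\le\theta_J^2\Big(2+\frac{3\hat L}{n\rho}\Big)\Delta_0+3Jn^2\kappa\,\frac{\hat L}\rho\,\delta\,\Delta_0 .$$

The first term is at most $\Delta_0/4$ by the choice of $J$, and so is the second when $C_0$ is large enough. A stage costs $O(nJm(I+1))$ calls, where $m$ and $I$ are $O(\log(2nd\kappa))$. This proves Theorem 2. ∎

**Lower Bound (Theorem 3).** We use randomly rotated chains (Nemirovski 1994; Woodworth and Srebro 2016) and hide their links among the losses, as Carmon et al. (2021) do for the maximal loss. A weak radial term shared by all losses prevents distant queries from exposing the links.

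*Construction.* Let $r^2=d/(256\log(nd))$. For small $c$, the hypothesis gives $9N^3\le r^2$. Take $P=\lfloor r^2/(9N^3)\rfloor$ for part (i) and $P=1$ for part (ii). In both cases $9PN^3\le r^2$ and $2PN\le\min\{n,d\}$.

Let $\psi(v)=\int_0^v\min\{t_+,1\}\,dt$, where $t_+=\max\{t,0\}$. Define

$$H(a,v)=\min_{t\ge0}\Big\{\tfrac12t^2+\tfrac12(a-1-t)_+^2+\psi(v-1-t)\Big\},\qquad H_0(a)=\tfrac14(a-1)_+^2 .$$

The function $H$ is convex, differentiable and nondecreasing in both arguments. We need three further facts.

- **(a)** Without the $\psi$ term, the minimum is $H_0(a)$ and is attained at $t=(a-1)_+/2$. Thus $H\ge H_0$, with equality in a neighborhood of every point with $v\le a/2$.
- **(b)** We have $H\ge1/4$ whenever $a\ge2$ or $v\ge2$.
- **(c)** The minimizer satisfies $t=\partial_aH+\partial_vH$. Hence $\partial_vH\in[0,1]$, $\partial_aH=(a-1-\partial_vH)_+/2$, and $|\partial_aH-H_0'|\le1/2$.

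Draw a uniformly random orthonormal family $e_{p,j}\in\mathbb R^d$, for $p\in[P]$ and $j\in[N]$. Put

$$a(x)=\frac{\|x\|}r,\qquad v_{p,1}(x)=3N-\langle e_{p,1},x\rangle,\qquad v_{p,j}(x)=\langle e_{p,j-1}-e_{p,j},x\rangle\quad(j\ge2).$$

Give each chain $p$ its own group of $M=\lfloor n/P\rfloor\ge2N$ losses. Assign its links $(p,1),\dots,(p,N)$ to distinct, uniformly random members of the group. With $\rho=1/(144nN^2)$, set

$$f_z(x)=\frac\rho2\|x\|^2+\begin{cases}H(a(x),v_{p,j}(x))&\text{if $z$ holds link }(p,j),\\H_0(a(x))&\text{otherwise.}\end{cases}$$

*Links are found in order.* Consider an ideal oracle that works as follows. A query to the holder of the first unfound link $(p,j)$ of a chain marks that link as found and reveals $e_{p,j}$. Holders of found links are answered truthfully. All other losses are answered as if they held no link.

Given the ideal history, each unrevealed vector $e$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For the next query or the output $x$, the inequality

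$$|\langle e,x\rangle|\le a(x)/4 \tag{8}$$

therefore fails with probability at most $2e^{-d/(64r^2)}=2(nd)^{-4}$. There are at most $(nd)^2$ pairs $(e,x)$, so (8) holds for all of them with probability at least $0.95$.

A link beyond the first unfound one involves two unrevealed vectors, so (8) gives $v_{p,j}\le a/2$. By (a), the true and ideal oracles agree on this event.

*Many chains stay unfinished.* When a link becomes the first unfound link of its chain, its holder is uniform among at least $M/2$ losses. The ideal answers do not depend on this holder until it is queried. Thus the link is found within the next $M/40$ queries to its group with probability at most $1/20$.

Call a chain *lucky* if this happens for at least half of its links. By Markov's inequality, each chain is lucky with probability at most $1/10$. Hence, with probability at least $4/5$, fewer than $P/2$ chains are lucky.

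Finishing any other chain takes more than $NM/80$ queries. The budget is $nN/640\le PNM/320$, so at most $P/4$ such chains are finished. Altogether, with probability at least $3/4$, (8) holds and at least $P/4$ chains are unfinished.

*The error.* Let $x$ be the output and $p$ an unfinished chain. If $a(x)\ge2$, every link contributes at least $1/4$, by (b). Otherwise (8) gives

$$\frac1N\sum_jv_{p,j}(x)=3-\frac{\langle e_{p,N},x\rangle}N\ge2,$$

and Jensen's inequality with (b) shows that the links of $p$ contribute at least $N/4$ in total. Therefore $f(x)\ge PN/(16n)$.

The point $x^\circ=3N\sum_{p,j}e_{p,j}$ has norm at most $r$ and makes every $v_{p,j}$ zero. Its value is $\frac92\rho PN^3=PN/(32n)$. The error is thus at least $\epsilon:=PN/(32n)$.

*Parameters for (i).* Let $\mathcal X$ be the ball of radius $r$ about the origin, so that $R=2r$. On this ball, (c) gives $\|\nabla f_z\|\le\rho r+\sqrt2\le3=:G$. Since $P\ge r^2/(18N^3)$,

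$$\frac\epsilon{GR}\ge\frac r{3456\,nN^2}.$$

*Parameters for (ii).* The function $f$ is $\rho$-strongly convex, and $f(0)-f^*\le3PN/n=96\epsilon$.

For fixed $t\ge0$, the function $\frac12(a(x)-1-t)_+^2$ is $1/(2r^2)$ times the squared distance to a ball, so it is $r^{-2}$-smooth. The same smoothness bound holds for $H_0(a(x))$. Keeping $t$ at its minimizing value shows that $H(a(\cdot),v_{p,j}(\cdot))$ exceeds its linearization, at displacement $h$, by at most

$$\frac{\|h\|^2}{2r^2}+\frac12\langle\nabla v_{p,j},h\rangle^2 .$$

Since $\sum_{p,j}\langle\nabla v_{p,j},h\rangle^2\le4\|h\|^2$, we may take $L=\rho+r^{-2}+4/n$. Hence $\kappa\le1+144N^2(n/r^2+4)$.

By (c) and $r\ge3$, holding a link changes the gradient of a loss by at most $1/(2r)+\sqrt2\le2$. The gradient variance is therefore at most $4PN/n=128\epsilon=O(nN^2\rho\epsilon)$.

Averaging over the random construction gives, for each algorithm, a fixed instance with the stated failure probability. ∎

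## Conclusion

Convexity of the losses suffices for variance reduction when the sample size exceeds the dimension. For Lipschitz losses, logarithmically many passes reach error $\tilde O(\sqrt d/n)$, which is optimal up to logarithms. For a smooth average, dropping smoothness of the losses multiplies the effective condition number by $\min\{n,d\}$, and this factor is necessary in the range covered by Theorem 3.

Three questions remain open. The first is the gap in Remark 2. The second is whether the sparse bound can be attained in polynomial time, and with $\sqrt k$ in place of $k$. The third is whether a variance bound improves Theorem 2 when $n<\sigma^2/(\rho\epsilon)<d\kappa$. Our results are theoretical, and we have not evaluated the methods experimentally.
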